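# The positivity threshold of semidefinite bounds for the Ramsey multiplicity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flag algebra method bounds the Ramsey multiplicity constant $c_t$ from below by the value of a semidefinite program (SDP) with one constraint for each graph on $N$ vertices. We ask how large $N$ must be for this value to be positive. Without the semidefinite variable, the answer is the Ramsey number, which is exponential in $t$. We prove that with it the answer is $(2-o(1))t$: the value is zero for $t\le N\le 2t-6t/\ln t$ and is at least $4^{-t^2}$ for $N\ge 2t-2$. For a fixed number $r$ of colors, the threshold is $(r-o(1))t$. For $k$-uniform hypergraphs with $k\ge4$, or with $k=3$ and $r\ge4$, we place the threshold between constant multiples of two Ramsey numbers of uniformity $k-1$. Hence, for fixed $k$ and fixed $r\ge4$, the semidefinite variable lowers the tower height of the threshold by exactly one. The hypergraph results also give degree lower bounds for sum-of-squares proofs of Ramsey's theorem. All the lower bounds on the threshold come from one framework, which builds a dual solution of value zero by a linearly convergent iteration.

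## 1 Introduction

Let $[n]$ denote the set $\{1,\dots,n\}$, and fix integers $k\ge2$, $r\ge2$ and $t>k$. A *coloring* of a finite set $V$ assigns a color in $[r]$ to each $k$-subset of $V$. A subset of $V$ is *monochromatic* if all its $k$-subsets have the same color. Let $\mathcal G_n$ be the set of colorings of $[n]$. For $n\ge t$ and $G\in\mathcal G_n$, let $b_G$ be the fraction of $t$-subsets that are monochromatic in $G$. The Ramsey multiplicity problem is to determine

$$c_t:=\lim_{n\to\infty}\ \min_{G\in\mathcal G_n} b_G. \tag{1}$$

In the classical case $k=r=2$, a coloring is a graph together with its complement.

For a tuple $v=(v_1,\dots,v_n)$ of distinct vertices of $G$, let $G[v]\in\mathcal G_n$ be the induced coloring, with $v_i$ renamed $i$. The *SDP bound of order* $N\ge t$ is

$$\ell(N):=\sup\{x:\ \mathcal A(X)+x\mathbf 1\le b,\ \ X=(X_1,\dots,X_{\lfloor N/2\rfloor}),\ \ X_j\succeq0\}. \tag{2}$$

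Here $b=(b_G)_{G\in\mathcal G_N}$, $\mathbf 1$ is the all-ones vector, the symmetric matrix $X_j$ is indexed by $\mathcal G_{N-j}$, and

$$\mathcal A(X)_G:=\sum_j\frac1{N!}\sum_{(a,u,u')}X_j\big(G[a,u],G[a,u']\big). \tag{3}$$

The inner sum runs over the orderings of $[N]$, each cut into consecutive tuples $a,u,u'$ of lengths $N-2j,j,j$. This is the flag algebra bound of Razborov [18] with all the types and flags that fit on $N$ vertices. Using only some of them cannot increase the value. Isomorphic colorings give the same constraint, so one constraint per isomorphism class is kept. The values satisfy $0\le\ell(N)\le c_t$ and converge to $c_t$.

Programs of this kind are used in [3, 11, 14, 15] to bound Ramsey multiplicities. For example, Nieß [14] obtains $c_4>0.0287$ in the classical case. Two programs supplied by Nieß are the densest instances on which Monteiro, Ortiz and Svaiter [13] test their inexact block-decomposition method. Each has more than fifty million nonzero coefficients and 274,668 constraints, which is the number of graphs on nine vertices.

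These sizes raise the question of how large (2) must be before it says anything about $c_t$. We therefore study the threshold

$$N^*:=\min\{N\ge t:\ \ell(N)>0\}.$$

Let $R_k(t;r)$ be the Ramsey number, that is, the least $n$ for which every coloring of $[n]$ has a monochromatic $t$-set. If $X$ is fixed at zero in (2), the value becomes positive exactly at $N=R_k(t;r)$. Thus $t\le N^*\le R_k(t;r)$, and the position of $N^*$ in this range measures what the semidefinite variable contributes.

Earlier work on the limits of the method addresses other questions. Hatami and Norine [10] and Blekherman, Raymond, Singh and Thomas [1] exhibit valid density inequalities with no exact sum-of-squares proof of any order. The inequality $c_t>0$ does have such a proof, and the issue is its order. For the finite form of Ramsey's theorem, Pudlák [16] proves lower bounds on resolution proofs, and De Loera and Wesley [4] construct Nullstellensatz certificates from online Ramsey games. We know of no earlier result on the growth of $N^*$.

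We prove the following estimates.

**R.1)** If $k=r=2$, then $2t-6t/\ln t<N^*\le2t-2$.

**R.2)** If $k=2$ and $r$ is fixed, then $N^*=(r-o(1))t$ as $t\to\infty$.

**R.3)** If $k\ge4$, then
$$\tfrac16R_{k-1}\big(\lfloor (t-k+5)/2\rfloor;r\big)<N^*\le R_{k-1}(t-1;r)+1 .$$
If $k=3$ and $r\ge4$, the same upper bound holds, and $N^*>\frac16R_2(t-1;\lfloor r/2\rfloor)$.

The upper bounds follow by carrying out the argument of Erdős and Rado [7] inside (2). The lower bounds are the main contribution. For graphs with a fixed number of colors, they show that no flag algebra proof of Ramsey's theorem has asymptotically smaller order than that classical argument.

Section 2 describes the dual of (2) and a framework for constructing dual solutions of value zero. Section 3 proves the upper bounds. Sections 4 and 5 apply the framework to graphs and to hypergraphs, and Section 5 also derives the sum-of-squares degree bounds. Section 6 discusses what remains open.

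### 1.1 Notation

The restriction of a coloring $G$ to a set $V$ is $G|_V$. The unit vector of $\mathbb R^{\mathcal G_N}$ indexed by $G$ is $\mathbf e_G$. A vector in $\mathbb R^{\mathcal G_N}$ is *invariant* if it is constant on isomorphism classes. Given weights $w_v$ and a set or tuple $z$, we write $w^z$ for the product of the weights of its entries. The *total weight* of a set is the sum of the weights of its elements. Finally, $\mathrm{tow}_1(x):=x$ and $\mathrm{tow}_{i+1}(x):=2^{\mathrm{tow}_i(x)}$.

## 2 A repair framework for the dual problem

Subsection 2.1 recalls the dual of (2) and its standard feasible points. Subsection 2.2 combines such points into one that is supported on a prescribed class of colorings.

### 2.1 Reflection positivity and blow-ups

For $p\in\mathbb R^{\mathcal G_N}$, $1\le j\le N/2$ and $f:\mathcal G_{N-j}\to\mathbb R$, define

$$Q_j(p,f):=\sum_{G\in\mathcal G_N}\frac{p_G}{N!}\sum_{(a,u,u')}f(G[a,u])\,f(G[a,u']),$$

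with the inner sum as in (3). Borrowing the term from [8], we call $p$ *reflection positive* if $Q_j(p,f)\ge0$ for all $j$ and $f$.

Three facts follow directly from the definition. First, $Q_j(p,f)$ is unchanged when $p$ is averaged over the permutations of $[N]$, or when $f$ is averaged over the permutations of its last $j$ vertices. Second, if $p$ is an invariant probability vector, then $Q_j(p,f)$ is the expectation of $f(G[a,u])f(G[a,u'])$ for any one ordering $(a,u,u')$. Third, $\mathbf 1$ is reflection positive. Indeed, for a uniformly random $G$, the colorings $G[a,u]$ and $G[a,u']$ are independent and identically distributed given $G[a]$.

**Proposition 2.1.** *For every $N\ge t$,*

$$\ell(N)=\min\{\langle b,p\rangle:\ p\ge0,\ \langle\mathbf 1,p\rangle=1,\ p\text{ is reflection positive}\}, \tag{4}$$

*and the minimum is attained at an invariant vector. Moreover, $\ell(N)\le\ell(N+1)$.*

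*Proof.* Reflection positivity means $\mathcal A^*p\succeq0$, so (4) is the conic dual of (2). Problem (2) is strictly feasible, and the uniform distribution is feasible for (4). Hence the values agree and the minimum is attained. Averaging over permutations makes a minimizer invariant.

Now take an invariant minimizer of order $N+1$ and delete one vertex. The objective value is the probability that a fixed $t$-set is monochromatic, so it is unchanged. Reflection positivity is preserved because $f$ may ignore one entry of $a$. ∎

A *model* on a finite set $Z$ is a map $\Gamma$ that assigns a color to every multiset of $k$ elements of $Z$. Any tuple $z\in Z^n$, with repetitions allowed, then induces a coloring $\Gamma[z]\in\mathcal G_n$. For nonnegative weights $w$ on $Z$, let

$$\mu(\Gamma,w):=\sum_{z\in Z^N}w^z\,\mathbf e_{\Gamma[z]}.$$

This vector is reflection positive, since

$$Q_j(\mu(\Gamma,w),f)=\sum_{a\in Z^{N-2j}}w^a\Big(\sum_{u\in Z^j}w^uf(\Gamma[a,u])\Big)^2. \tag{5}$$

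A *blow-up* of a coloring $F$ of $V$ is a model on $V\times[L]$, for some $L\ge1$, in which any $k$ points with distinct first coordinates receive the color that $F$ gives to those coordinates. Weights $w$ on $V$ are transferred to a blow-up by giving the point $(v,i)$ the weight $w_v/L$.

### 2.2 The repair framework

Let $\mathcal C$ be a class of colorings of finite sets, and define

$$\operatorname{out}(p):=\sum_{G\in\mathcal G_N\setminus\mathcal C}p_G .$$

We assume the following conditions.

**C.1)** $\mathcal C$ is closed under isomorphism and restriction, and contains a member of $\mathcal G_N$.

**C.2)** For each $G\in\mathcal G_N\setminus\mathcal C$, there are weights $w_1,\dots,w_N>0$ with the following property. Whenever $\emptyset\ne V\subseteq[N]$ and $G|_V\in\mathcal C$, the coloring $G|_V$ has a blow-up $\Gamma_V$ such that

$$\operatorname{out}(\mu(\Gamma_V,w))\le5^{-N}N!\,w^{[N]}. \tag{6}$$

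Simply deleting the coordinates outside $\mathcal C$ can destroy reflection positivity. To compensate for deleting a unit of mass at $G$, we add the nonnegative vector

$$\rho_G:=\frac{2^{N/2}}{N!\,w^{[N]}}\ \sum_V\ \sum_{V'\subseteq V}\mu(\Gamma_V,w1_{V'}). \tag{7}$$

Here $w$, $V$ and $\Gamma_V$ are as in C.2, and $w1_{V'}$ is obtained from $w$ by setting the weights outside $V'$ to zero. The vector $\rho_G$ can itself have mass outside $\mathcal C$, so the operation is repeated.

> **Repair framework**
>
> 0) Set $p^0=\mathbf 1$ and $i=1$;
>
> 1) set $\displaystyle p^i=p^{i-1}+\sum_{G\in\mathcal G_N\setminus\mathcal C}p^{i-1}_G(\rho_G-\mathbf e_G)$;
>
> 2) increase $i$ by one and return to step 1.

The next lemma shows that $\rho_G$ restores the positivity that is lost, while creating less unwanted mass than is deleted.

**Lemma 2.2.** *Assume C.1 and C.2. For every $G\in\mathcal G_N\setminus\mathcal C$:*

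*a) $\operatorname{out}(\rho_G)\le\beta:=(3\sqrt2/5)^N<1$;*

*b) $Q_j(\rho_G,f)\ge Q_j(\mathbf e_G,f)$ for every $j$ and every $f$ that vanishes outside $\mathcal C$.*

*Proof.* There are at most $3^N$ pairs $(V,V')$ in (7), and $\mu(\Gamma_V,w1_{V'})\le\mu(\Gamma_V,w)$ coordinatewise. Hence a) follows from (6).

For b), we may assume that $f$ is symmetric in its last $j$ vertices. Consider pairs $(a,U)$, where $a$ is a tuple of $N-2j$ distinct vertices and $U$ is a $j$-set disjoint from $a$. Write $f(a,U):=f(G[a,u])$ for any ordering $u$ of $U$, and let $U'$ be the set of the remaining $j$ vertices. Define

$$\Sigma:=(j!)^2\sum_{(a,U)}w^a\big(w^Uf(a,U)\big)^2 .$$

We have $w^{[N]}=w^aw^Uw^{U'}$, and $(a,U)\mapsto(a,U')$ is a bijection. Therefore

$$N!\,w^{[N]}Q_j(\mathbf e_G,f)=(j!)^2\sum_{(a,U)}w^a\big(w^Uf(a,U)\big)\big(w^{U'}f(a,U')\big)\le\Sigma. \tag{8}$$

We next recover each term of $\Sigma$ from (7) by polarization. Fix $(a,U)$ with $f(a,U)\ne0$. Let $S$ be the set of entries of $a$, and let $V:=S\cup U$. Then $G|_V\in\mathcal C$, so $\Gamma_V$ is defined, say on $V\times[L]$. Let $\tilde a$ be any tuple of points of $V\times[L]$ whose first coordinates form $a$. For $I\subseteq U$, put

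$$\phi(\tilde a,I):=\sum_{z\in((S\cup I)\times[L])^j}w^zf(\Gamma_V[\tilde a,z]).$$

By inclusion-exclusion, the alternating sum of these numbers retains exactly the tuples $z$ whose first coordinates include every element of $U$. Since $|U|=j$, those coordinates form an ordering of $U$. There are $j!L^j$ such tuples. Each has weight $w^U/L^j$ and satisfies $f(\Gamma_V[\tilde a,z])=f(a,U)$. Thus

$$\sum_{I\subseteq U}(-1)^{j-|I|}\phi(\tilde a,I)=j!\,w^Uf(a,U).$$

The Cauchy–Schwarz inequality and the identity $\sum_{\tilde a}w^{\tilde a}=w^a$ now give

$$\sum_{\tilde a}\sum_{I\subseteq U}w^{\tilde a}\phi(\tilde a,I)^2\ge2^{-j}(j!)^2\,w^a\big(w^Uf(a,U)\big)^2. \tag{9}$$

The number $w^{\tilde a}\phi(\tilde a,I)^2$ is the term indexed by $\tilde a$ in the expansion (5) of $Q_j(\mu(\Gamma_V,w1_{V'}),f)$, where $V'=S\cup I$. The triple $(V,V',\tilde a)$ determines $a$, $U$ and $I$. Hence no term is used twice when (9) is summed over $(a,U)$. The unused terms are nonnegative and $j\le N/2$, so

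$$N!\,w^{[N]}Q_j(\rho_G,f)\ge2^{N/2-j}\,\Sigma\ge\Sigma .$$

Together with (8), this proves b). ∎

**Theorem 2.3.** *Under C.1 and C.2, the sequence $\{p^i\}$ converges to a nonnegative reflection positive vector with support $\mathcal C\cap\mathcal G_N$. In particular, if no member of $\mathcal C$ has a monochromatic $t$-set, then $\ell(N)=0$.*

*Proof.* Step 1 sets the coordinates outside $\mathcal C$ to zero and then adds a nonnegative vector. Hence $p^i\ge0$, and $p^i_G\ge1$ for $G\in\mathcal C\cap\mathcal G_N$. By Lemma 2.2(a),

$$\operatorname{out}(p^i)\le\beta\operatorname{out}(p^{i-1}).$$

There are finitely many vectors $\rho_G$, so $\|p^i-p^{i-1}\|$ is at most a constant times $\operatorname{out}(p^{i-1})$. The sequence therefore converges, and its limit $p$ has the stated support.

If $f$ vanishes outside $\mathcal C$, Lemma 2.2(b) gives $Q_j(p,f)\ge Q_j(\mathbf 1,f)\ge0$. For a general $f$, setting its values outside $\mathcal C$ to zero does not change $Q_j(p,f)$, because $p$ is supported on $\mathcal C$ and $\mathcal C$ is closed under restriction. Hence $p$ is reflection positive. The last assertion follows by normalizing $p$ and using (4). ∎

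## 3 An upper bound on the threshold

A coloring of $[n]$ is *end-homogeneous* if the color of each $k$-set depends only on its $k-1$ smallest elements. Erdős and Rado [7] prove Ramsey's theorem by finding a large end-homogeneous subset. The block $X_1$ of (2) is enough to reproduce their argument.

**Theorem 3.1.** *We have $N^*\le R_{k-1}(t-1;r)+1$. In particular, $N^*\le r(t-2)+2$ when $k=2$. If $k=r=2$, then $\ell(N)\ge4^{-t^2}$ for all $N\ge2t-2$.*

*Proof.* Let $N=R_{k-1}(t-1;r)+1$, and draw $G$ from an invariant minimizer of (4). Let $q_n$ be the probability that $G|_{[n]}$ is end-homogeneous, so that $q_1=q_2=1$.

Fix $1\le n\le N-2$ and $F\in\mathcal G_{n+1}$. Define

$$P_0(F):=\Pr\big(G|_{[n]}=F|_{[n]}\big),\qquad P_1(F):=\Pr\big(G|_{[n+1]}=F\big),$$

$$P_2(F):=\Pr\big(G[1,\dots,n,n+1]=G[1,\dots,n,n+2]=F\big).$$

Apply reflection positivity with $j=1$, $u=(n+1)$ and $u'=(n+2)$. As the function $f$, take the indicator of the event in $P_1(F)$ minus $\tau$ times the indicator of the event in $P_0(F)$. This gives

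$$P_2(F)-2\tau P_1(F)+\tau^2P_0(F)\ge0\qquad\forall\tau\in\mathbb R. \tag{10}$$

We sum (10) over the end-homogeneous $F$. The events in $P_2(F)$ are disjoint, and each implies that $G|_{[n+2]}$ is end-homogeneous. Also, $F$ is determined by $F|_{[n]}$ and the colors of the $k$-sets containing both $n$ and $n+1$. Each restriction $F|_{[n]}$ thus occurs at most $D_n:=r^{\binom{n-1}{k-2}}$ times. It follows that

$$q_{n+2}-2\tau q_{n+1}+\tau^2D_nq_n\ge0 .$$

Taking $\tau=q_{n+1}/(D_nq_n)$, we conclude by induction that every $q_n$ is positive and

$$\frac{q_{n+2}}{q_{n+1}}\ge\frac1{D_n}\,\frac{q_{n+1}}{q_n}. \tag{11}$$

Suppose that $G$ is end-homogeneous. Give each $(k-1)$-subset $I$ of $[N-1]$ the color of $I\cup\{N\}$. By the choice of $N$, this auxiliary coloring has a monochromatic $(t-1)$-set. Adding the vertex $N$ gives a monochromatic $t$-set of $G$. Hence $\ell(N)\ge q_N/\binom Nt>0$.

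For $k=2$, we have $R_1(t-1;r)=r(t-2)+1$. If also $r=2$, then $N=2t-2$ and $D_n=2$, so (11) gives $q_N\ge2^{-\binom{N-1}2}$. Since $\binom Nt\le 2^N$ and $\binom{N-1}2+N=2t^2-5t+4\le2t^2$, we obtain $\ell(2t-2)\ge4^{-t^2}$. Proposition 2.1 extends this to larger orders. ∎

As an estimate of $c_t$, the bound $4^{-t^2}$ goes back to Erdős [5], and Conlon [2] improved the base. The point of Theorem 3.1 is the order at which (2) certifies it.

## 4 The threshold for graphs

In this section, $k=2$ and $\mathcal C$ is the class of colorings with no monochromatic $t$-set. Subsection 4.1 treats two colors with explicit constants, and Subsection 4.2 treats any fixed number of colors. Both use blow-ups with $L=1$, so only the weights and the colors of the pairs $\{v,v\}$ have to be chosen.

### 4.1 Two colors

**Theorem 4.1.** *Let $k=r=2$. If $t\le N\le2t-6t/\ln t$, then $\ell(N)=0$. Consequently,*

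$$2t-\frac{6t}{\ln t}<N^*\le2t-2 .$$

*Proof.* Call the colors red and blue. Put $d:=2t-N$ and $n:=N-t=t-d$. Since $d\ge6t/\ln t>2$, we can split $[N]$ into two red cliques of size at most $t-1$ and join them in blue. Thus C.1 holds.

To verify C.2, let $G\in\mathcal G_N\setminus\mathcal C$. By symmetry, we may assume that $G$ has a red $t$-set $T$. Set

$$w_v:=1\quad(v\in T),\qquad w_v:=1/t\quad(v\notin T).$$

Then $w^{[N]}=t^{-n}$, and $[N]$ has total weight at most $t+1$. For $G|_V\in\mathcal C$, let $\Gamma_V$ extend $G|_V$ by coloring every pair $\{v,v\}$ blue.

Suppose that $z\in V^N$ and $\Gamma_V[z]\notin\mathcal C$. Then some $t$ positions of $z$ form a monochromatic set. If it were red, the entries in these positions would be distinct and would form a red $t$-set of $G|_V$. So it is blue, and these entries include at most one distinct vertex of $T$. They therefore lie in one of the $t$ sets $\{v\}\cup([N]\setminus T)$ with $v\in T$. Each of these sets has total weight at most $2$. Hence

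$$\operatorname{out}(\mu(\Gamma_V,w))\le\binom Nt\,t\,2^t\,(t+1)^n ,$$

and (6) holds provided that

$$5^N\,t\,2^t\,(t+1)^n\,t^n\le t!\,n! . \tag{12}$$

Since $N\le2t$ and $(t+1)^n\le e\,t^n$, the left side of (12) is at most $e\,t\,50^t\,t^{2t-2d}$. Since $n!\ge t!/t^d$ and $(t!)^2\ge2\pi t\,(t/e)^{2t}$, the right side is at least $2\pi t\,e^{-2t}\,t^{2t-d}$. So it suffices that $t^d\ge(50e^2)^t$. This holds because $d\ln t\ge6t$ and $50<e^4$.

Theorem 2.3 now gives $\ell(N)=0$, and Theorem 3.1 supplies the upper bound. ∎

Three comments are in order. First, the proof shows where the constant 2 comes from. Up to exponential factors, the weights make a blue $t$-set occur with probability at most $t^{-t}$, while reducing $w^{[N]}$ only to $t^{-(N-t)}$. The two effects balance at $N=2t$.

Second, the number of isomorphism classes of graphs on $N$ vertices lies between $2^{\binom N2}/N!$ and $2^{\binom N2}$. The first program (2) with a positive value therefore has $2^{(2-o(1))t^2}$ constraints.

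Third, Lidický and Pfender [12] bound Ramsey numbers by a related SDP. It bounds from below the density of uncolored pairs in blown-up colorings that have no monochromatic $t$-set. Our normalized vector $p$ is feasible for the dual of that program and uses no uncolored pairs. So their method gives no finite bound on $R_2(t;2)$ at the orders covered by Theorem 4.1.

### 4.2 Several colors

With more colors, the color of the pairs $\{v,v\}$ is chosen to be one whose large cliques can be covered, apart from a few vertices each, by a small set.

**Theorem 4.2.** *Let $k=2$ and fix $r\ge2$. For all sufficiently large $t$,*

$$rt-\frac{21r^2t}{\ln t}<N^*\le r(t-2)+2 .$$

*Proof.* By Theorems 2.3 and 3.1, it suffices to verify C.1 and C.2 for $t\le N\le rt-21r^2t/\ln t$. For large $t$, we have $N\le(t-1)^2$. We can then split $[N]$ into at most $t-1$ cliques of color 1, each of size at most $t-1$, and join them in color 2. This gives C.1.

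Let $G\in\mathcal G_N\setminus\mathcal C$. Put $h:=\lceil N^{2/3}\rceil$ and $\theta:=h/N$, so that $\theta\le t^{-1/4}$ for large $t$. For each color $\gamma$, choose a maximal family of disjoint $h$-cliques of color $\gamma$, and let $B_\gamma$ be its union.

Each family has at most $N^{1/3}$ members, and cliques of different colors share at most one vertex. Hence $|B_\gamma\cap B_{\gamma'}|\le N^{2/3}$ for $\gamma\ne\gamma'$, and

$$\sum_\gamma|B_\gamma|\le N+\binom r2N^{2/3}.$$

For large $t$, some color $\gamma$ therefore satisfies

$$|B_\gamma|\le\frac Nr+\frac r2N^{2/3}\le t-\frac{20rt}{\ln t}. \tag{13}$$

Set $w_v:=\theta$ on $B_\gamma$ and $w_v:=1$ elsewhere. By maximality, a clique of color $\gamma$ has fewer than $h$ vertices outside $B_\gamma$. Its total weight is thus at most $h+\theta N=2\theta N$. For $G|_V\in\mathcal C$, let $\Gamma_V$ extend $G|_V$ by giving every pair $\{v,v\}$ the color $\gamma$.

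Suppose that $t$ positions of $z\in V^N$ form a monochromatic set in $\Gamma_V[z]$. Their entries cannot all be distinct, so the color is $\gamma$ and the entries form a clique of color $\gamma$ in $G$. There are at most $2^N$ choices of positions and at most $2^N$ such cliques. Hence

$$\operatorname{out}(\mu(\Gamma_V,w))\le4^N(2\theta N)^tN^{N-t}\le8^N\theta^tN^N .$$

The right side of (6) is at least $(5e)^{-N}N^N\theta^{|B_\gamma|}$. Finally, (13) gives

$$\theta^{\,t-|B_\gamma|}\le e^{-5rt}\le e^{-5N}\le(40e)^{-N},$$

which proves (6). ∎

## 5 The threshold for hypergraphs

Subsection 5.1 applies the framework with equal weights and very large blow-ups. Subsection 5.2 transfers the resulting bounds to sum-of-squares proofs on a finite vertex set.

### 5.1 Stepping-up classes

The classes we use come from the stepping-up construction of Erdős and Hajnal (see [6, 9]). Order $\{0,1\}^n$ lexicographically, and let $\delta(x,x')$ be the first coordinate in which two distinct strings differ. For $x_1<\dots<x_m$, put $\delta_i:=\delta(x_i,x_{i+1})$. Then

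$$\delta_i\ne\delta_{i+1},\qquad\delta(x_i,x_{i'})=\min\{\delta_i,\dots,\delta_{i'-1}\}\quad(i<i'). \tag{14}$$

The first relation holds because $x_{i+1}$ has a 1 in coordinate $\delta_i$ and a 0 in coordinate $\delta_{i+1}$. The second follows from it by induction.

Let $\Lambda$ be a finite set of labels. A *stepping-up rule* on $\Lambda$ defines a coloring $H_\lambda$ of $\{0,1\}^n$ for every list $\lambda=(\lambda_1,\dots,\lambda_n)$ of distinct labels. The color of $x_1<\dots<x_k$ must be a fixed function of the relative order of $\delta_1,\dots,\delta_{k-1}$ and of the labels $\lambda_{\delta_1},\dots,\lambda_{\delta_{k-1}}$.

The property we need is that $N$ strings use fewer than $N$ labels. The unused labels can then be spent on an exponentially large blow-up.

**Proposition 5.1.** *Suppose that there is a stepping-up rule on $\Lambda$ for which no $H_\lambda$ has a monochromatic $t$-set. Then $N^*>(|\Lambda|+1)/6$.*

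*Proof.* Let $t\le N\le(|\Lambda|+1)/6$. We show that $\ell(N)=0$. Let $\mathcal C$ consist of the colorings isomorphic to a restriction of some $H_\lambda$. Condition C.1 holds because $2^{|\Lambda|}\ge N$. For C.2, take all weights equal to 1.

Consider a restriction $H_\lambda|_V$ with $1\le|V|\le N$. By (14), $\delta$ takes at most $N-1$ values on pairs from $V$. Delete all the other coordinates and their labels. This preserves the order of the strings, the relative order of their $\delta$-values, and the corresponding labels. So we may assume that $\lambda$ has length at most $N-1$.

Append $5N$ unused labels to obtain a list $\lambda'$. Restrict $H_{\lambda'}$ to $V\times\{0,1\}^{5N}$, and color multisets with a repeated point arbitrarily. The result is a blow-up $\Gamma_V$ of $H_\lambda|_V$ with $L=32^N$.

Every tuple of distinct points of this blow-up induces a member of $\mathcal C$. Counting the tuples with a repeated point gives

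$$\operatorname{out}(\mu(\Gamma_V,w))\le\binom N2\frac{|V|^{N-1}}{L}\le\frac{N\cdot N^N}{32^N}\le\frac{N^N}{16^N}\le5^{-N}N!,$$

where the last step uses $N!\ge(N/e)^N$ and $5e<16$. Theorem 2.3 applies. ∎

**Theorem 5.2.** *The following statements hold:*

*a) if $k\ge4$, then $N^*>\frac16R_{k-1}(\lfloor(t-k+5)/2\rfloor;r)$;*

*b) if $k=3$ and $r\ge4$, then $N^*>\frac16R_2(t-1;\lfloor r/2\rfloor)$;*

*c) if $k=2$, then $N^*>(r+1)/6$.*

*Proof.* Apply Proposition 5.1 to the rules of Proposition A.1. ∎

The classical estimates of [6, 7, 9] state that $R_j(t;r)=\mathrm{tow}_j(\Theta(t))$ for fixed $j\ge2$ and $r\ge4$, and also for $j=2$ and fixed $r\ge2$. Combining them with Theorems 3.1, 4.2 and 5.2 shows that, for fixed $k\ge2$ and $r\ge4$,

$$N^*=\mathrm{tow}_{k-1}(\Theta(t)).$$

The threshold with $X=0$ is $\mathrm{tow}_k(\Theta(t))$, so the semidefinite variable removes exactly one exponential. Part c) and Theorem 3.1 also give $N^*=\Theta(r)$ for monochromatic triangles, the problem studied for three and four colors in [3, 11].

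### 5.2 Sum-of-squares proofs on a finite vertex set

Introduce a variable $y_{E,\gamma}$ for each $k$-subset $E$ of $[n]$ and each color $\gamma$. The colorings with no monochromatic $t$-set are the solutions of

$$y_{E,\gamma}^2=y_{E,\gamma},\qquad y_{E,\gamma}y_{E,\gamma'}=0\ \ (\gamma\ne\gamma'),\qquad\sum_\gamma y_{E,\gamma}=1,\qquad\prod_{E\subseteq T}y_{E,\gamma}=0\ \ (|T|=t). \tag{15}$$

Write these equations as $P_l=0$. A *refutation of degree $2d$* is a polynomial identity $-1=\sum_if_i^2+\sum_lh_lP_l$ in which every summand has degree at most $2d$.

Raymond, Saunderson, Singh and Thomas [17] relate symmetric sums of squares in such variables to flag algebras. The transfer needed here has a short direct proof, modeled on the Hoeffding decomposition.

**Corollary 5.3.** *If $\ell(N)=0$ and $1\le d\le N/(3k)$, then (15) has no refutation of degree $2d$, for any $n$. In particular, for fixed $k\ge3$ and $r\ge4$, every refutation has degree at least $\mathrm{tow}_{k-1}(\Omega(t))$.*

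*Proof.* Let $p$ be an invariant minimizer of (4). A monomial of degree at most $2d$ involves at most $2kd\le N$ vertices. Define $\widetilde E$ on it by mapping these vertices injectively into $[N]$ and taking the expectation under $p$. By invariance, the injection does not matter. Extend $\widetilde E$ linearly.

Then $\widetilde E1=1$. If $h$ is a monomial with $\deg(hP_l)\le2d$, then $hP_l$ involves at most $2kd$ vertices and vanishes on the support of $p$. Hence $\widetilde E(hP_l)=0$. It remains to prove that $\widetilde Ef^2\ge0$ whenever $\deg f\le d$.

Write $f=\sum_ig_i$, where $g_i$ is a multiple of a monomial with vertex set $T_i$, so that $|T_i|\le j:=kd$. For $I\subseteq T_i\cap T_{i'}$, take copies of $g_i$ and $g_{i'}$ that keep $I$ in place and have no other vertex in common. Let $m_{ii'}(I)$ be the value of $\widetilde E$ on their product. Define

$$\widehat m_{ii'}(S):=\sum_{I\subseteq S}(-1)^{|S\setminus I|}m_{ii'}(I).$$

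Since $\widetilde E(g_ig_{i'})=m_{ii'}(T_i\cap T_{i'})$, Möbius inversion gives

$$\widetilde Ef^2=\sum_S\ \sum_{i,i':\,S\subseteq T_i\cap T_{i'}}\widehat m_{ii'}(S). \tag{16}$$

Fix $S$ with $|S|\le j$, and let $U$ be a set of $j$ new vertices. For $I\subseteq S\subseteq T_i$, let $g_i^I$ be a copy of $g_i$ that keeps $I$ in place and moves $T_i\setminus I$ injectively into $U$. Put

$$f_S:=\sum_{i:\,S\subseteq T_i}\ \sum_{I\subseteq S}(-1)^{|I|}g_i^I .$$

Because $|S|+2j\le N$, we may place $S$ inside $a$, identify $U$ with $u$, and apply reflection positivity. This gives

$$0\le Q_j(p,f_S)=\sum_{i,i':\,S\subseteq T_i\cap T_{i'}}\ \sum_{I,I'\subseteq S}(-1)^{|I|+|I'|}m_{ii'}(I\cap I').$$

For a fixed intersection $J=I\cap I'$, each element of $S\setminus J$ lies in $I$ only, in $I'$ only, or in neither. The signs therefore sum to $(-1-1+1)^{|S\setminus J|}=(-1)^{|S\setminus J|}$. So the sum over $I,I'$ equals $\widehat m_{ii'}(S)$, and every $S$ contributes a nonnegative amount to (16).

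Applying $\widetilde E$ to a refutation would now give $-1\ge0$. The last assertion follows from Theorem 5.2 and the Ramsey estimates quoted after it. ∎

## 6 Concluding remarks

For two-colorings of graphs, the bound (2) jumps from zero to $2^{-O(t^2)}$ within a window of $O(t/\log t)$ orders below $2t$. We have not located $N^*$ inside this window. The loss comes from the factors exponential in $N$ in (12), so a substantially narrower window would seem to require a repair that changes only a few vertices at a time. The range of $N$ in Theorem 4.1 is nonempty only for $t\ge404$. The theorem thus concerns the growth of the family of programs tested in [13] and says nothing about its small members.

For $k=3$ with two or three colors, we have not determined the growth of $N^*$. Theorem 3.1 gives $N^*\le2^{O(t)}$. A matching bound from Proposition 5.1 would require colorings of doubly exponential size with no monochromatic $t$-set, which the classical stepping-up construction provides only with four or more colors.

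## References

[1] G. Blekherman, A. Raymond, M. Singh and R. R. Thomas. Simple graph density inequalities with no sum of squares proofs. *Combinatorica*, 40, 2020.

[2] D. Conlon. On the Ramsey multiplicity of complete graphs. *Combinatorica*, 32, 2012.

[3] J. Cummings, D. Král', F. Pfender, K. Sperfeld, A. Treglown and M. Young. Monochromatic triangles in three-coloured graphs. arXiv:1206.1987.

[4] J. A. De Loera and W. J. Wesley. Ramsey numbers through the lenses of polynomial ideals and Nullstellensätze. Preprint, 2022.

[5] P. Erdős. On the number of complete subgraphs contained in certain graphs. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 7, 1962.

[6] P. Erdős, A. Hajnal and R. Rado. Partition relations for cardinal numbers. *Acta Math. Acad. Sci. Hungar.*, 16, 1965.

[7] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3), 2, 1952.

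[8] M. Freedman, L. Lovász and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.*, 20, 2007.

[9] R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[10] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 24, 2011.

[11] A. Kiem, S. Pokutta and C. Spiegel. The four-color Ramsey multiplicity of triangles. arXiv:2312.08049.

[12] B. Lidický and F. Pfender. Semidefinite programming and Ramsey numbers. arXiv:1704.03592.

[13] R. D. C. Monteiro, C. Ortiz and B. F. Svaiter. An inexact block-decomposition method for extra large-scale conic semidefinite programming. Preprint, 2013.

[14] S. Nieß. Counting monochromatic copies of $K_4$: a new lower bound for the Ramsey multiplicity problem. arXiv:1207.4714.

[15] O. Parczyk, S. Pokutta, C. Spiegel and T. Szabó. New Ramsey multiplicity bounds and search heuristics. arXiv:2206.04036.

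[16] P. Pudlák. A lower bound on the size of resolution proofs of the Ramsey theorem. *Inform. Process. Lett.*, 112, 2012.

[17] A. Raymond, J. Saunderson, M. Singh and R. R. Thomas. Symmetric sums of squares over $k$-subset hypercubes. arXiv:1606.05639.

[18] A. A. Razborov. Flag algebras. *J. Symbolic Logic*, 72, 2007.

## A The stepping-up rules

The rules below are classical [6, 9]. We include the verification because Proposition 5.1 needs them for every list of labels.

**Proposition A.1.** *In each of the following cases, there is a stepping-up rule on $\Lambda$ for which no $H_\lambda$ has a monochromatic $t$-set:*

*a) $k\ge4$ and $|\Lambda|=R_{k-1}(t';r)-1$, where $t':=\lfloor(t-k+5)/2\rfloor$;*

*b) $k=3$, $r\ge4$ and $|\Lambda|=R_2(t-1;\lfloor r/2\rfloor)-1$;*

*c) $k=2$ and $|\Lambda|=r$.*

*Proof.* Let $x_1<\dots<x_t$, and suppose that some run of consecutive terms of $\delta_1,\dots,\delta_{t-1}$ is monotone. By (14), every subsequence $\delta_{i_1},\dots,\delta_{i_{k-1}}$ of the run is the $\delta$-sequence of $k$ of the strings. For an increasing run, take $x_{i_1},\dots,x_{i_{k-1}},x_{i_{k-1}+1}$. For a decreasing run, take $x_{i_1},x_{i_1+1},x_{i_2+1},\dots,x_{i_{k-1}+1}$.

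a) Let $\chi$ be an $r$-coloring of the $(k-1)$-subsets of $\Lambda$ with no monochromatic $t'$-set. If the $\delta$-sequence of a $k$-set is monotone, give the set the $\chi$-color of its labels. Otherwise, use color 1 if $\delta_1<\delta_2$ and color 2 if $\delta_1>\delta_2$.

Suppose that $x_1<\dots<x_t$ is monochromatic. If $\delta_i$ is a local maximum with $2\le i\le t-k+2$, then $\{x_{i-1},\dots,x_{i+k-2}\}$ has color 1. A local minimum in this range likewise gives color 2. Hence $\delta_1,\dots,\delta_{t-k+3}$ changes direction at most once, and it contains a monotone run of length $\lceil(t-k+4)/2\rceil=t'$. By the first paragraph, the labels of this run are monochromatic for $\chi$, a contradiction.

b) Let $\chi$ be a $\lfloor r/2\rfloor$-coloring of the pairs of $\Lambda$ with no monochromatic $(t-1)$-set. Color a triple by the pair consisting of $\chi(\{\lambda_{\delta_1},\lambda_{\delta_2}\})$ and the sign of $\delta_2-\delta_1$. This uses at most $r$ colors. A monochromatic $t$-set would have a monotone $\delta$-sequence of length $t-1$, whose labels would be monochromatic for $\chi$.

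c) Take $\Lambda=[r]$ and give $\{x,x'\}$ the color $\lambda_{\delta(x,x')}$. By (14), no three strings form a monochromatic set. ∎
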